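# Near-Optimal Sparse Covariance Estimation under Local Privacy and Communication Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many users are needed to estimate a $d$-dimensional $\sigma$-sub-Gaussian covariance with $k$ nonzero entries per row, to operator-norm error $\alpha\sigma^2$, when each user holds one sample and sends one constrained message. Under $\varepsilon$-local differential privacy with $\varepsilon\le1$, the answer is $\widetilde\Theta(kd^2/(\alpha^2\varepsilon^2))$. This saves a factor of $k$ over private thresholding (Wang and Xu, 2021). For $\varepsilon$-private $b$-bit messages with $s=\min\{b,\varepsilon\}\le d$, the answer is
$$\widetilde\Theta\left(\frac{kd^2}{\alpha^2s^2}+\frac{d\min\{k^2,d\}}{\alpha^2s}\right).$$
The lower bound holds for Gaussian data and sequentially interactive protocols. It requires $k\gtrsim\log^2d$ with $\alpha$ below a constant, or $k\ge2$ with $\alpha\lesssim1/\log d$.

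The protocol builds on the multiscale threshold tests that Zhang (2026) introduced for central privacy. Here the tests allocate users: small correlations are sought at only a small random fraction of the positions. A spectrally truncated mean controls the dependence between entries covered by the same message.

## 1 Introduction

In many high-dimensional datasets, each coordinate is correlated with only a few others, and it is not known which ones. With access to all the data, one can threshold the empirical covariance entry by entry (Bickel and Levina, 2008). Cai and Zhou (2012) prove that this is minimax optimal in operator norm in the sparse regime. With $k$ nonzero entries per row, error $\alpha$ requires resolving entries of size $\alpha/k$, so the sample size is quadratic in $k$.

Much less is known when nobody holds all the data. Under local privacy, each user randomizes their record before releasing it (Duchi et al., 2018). Under a communication constraint, each user compresses it to a few bits. Either way, a message describes only a small part of the $d^2$ products in a record, and the protocol must decide which part.

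We consider $n$ users with independent samples from a mean-zero $\sigma$-sub-Gaussian distribution whose covariance $\Sigma$ has at most $k$ nonzero entries per row. A server must output $\widehat\Sigma$ with
$$\Pr\big(\|\widehat\Sigma-\Sigma\|\le\alpha\sigma^2\big)\ge2/3,\tag{1}$$
where $\|\cdot\|$ is the operator norm. For records in the unit ball, Wang and Xu (2021) obtain squared error $\widetilde O(k^2/(n\varepsilon^2))$ by locally private thresholding, and Wang and Xu (2019) give a matching non-interactive lower bound. As Kumar et al. (2026) point out, that normalization hides the dimension. For (1), the upper bound becomes $\widetilde O(k^2d^2/(\alpha^2\varepsilon^2))$ users, while the lower bound has no polynomial dependence on $d$. *What is the sample complexity under local constraints, and does thresholding remain optimal?*

**Our contribution.** For $\varepsilon$-private $b$-bit messages with $s=\min\{b,\varepsilon\}\le d$, we show that the sample complexity is, up to logarithmic factors,
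$$n_0=\frac{kd^2}{\alpha^2s^2}+\frac{d\min\{k^2,d\}}{\alpha^2s}.\tag{2}$$
The upper bound holds for all parameters, and the lower bound holds under the conditions of Theorem 2.

For $\varepsilon\le1$, the rate is $kd^2/(\alpha^2\varepsilon^2)$, attained in one round with one bit per user. The thresholding bound is therefore too large by a factor of $k$. Without privacy, the number of users first falls quadratically in $b$, and then linearly once $b$ exceeds $\max\{k,d/k\}$. To our knowledge, matching bounds for row-sparse covariance in this normalization were not known under either constraint.

**Technical ingredients.** The starting point is an idea of Zhang (2026): represent each entry by randomly placed, reweighted threshold tests, with the number of tests at threshold $t$ proportional to $t^2$. The result vanishes off the support and is nearly unbiased on it. Its fluctuations accumulate along a row at rate $\sqrt k$, rather than $k$. In our setting, a test at threshold $t$ consumes about $1/t^2$ users. The two powers cancel, so the smallest thresholds cost no more than the largest.

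Three further ingredients give (2).

(i) **Block tests and a robust matrix mean.** A message with $s$ signs covers about $s^2$ entries, but these entries form a block. Reweighted blocks have large norm, so a plain average loses polynomial factors when $k$ and $s$ are large. We bound their centered variance and use the estimator of Minsker (2018), which needs no almost-sure norm bound.

(ii) **Low-rank correction.** For $k>\sqrt d$, we can stop at threshold $\alpha/\sqrt d$. The remaining error has only $O(k)$ large eigenvalues, which a noisy subspace iteration removes.

(iii) **Lower bounds around the identity.** Users can add Gaussian noise themselves. It therefore suffices to bound the information about one planted entry, or one planted row, around the identity covariance. These two problems give the two terms of (2).

**Related work.** With a trusted curator and approximate privacy, Kumar et al. (2026) and Zhang (2026) establish the rate $k^2/\alpha^2+k\sqrt d/(\alpha\varepsilon)$ in the sparse regime. Work on local constraints covers sparse means (Braverman et al., 2016; Acharya et al., 2023), diagonal covariances (Barnes et al., 2020), and one correlated pair (Dagan and Shamir, 2018). Appendix A gives further comparisons and the sources of our tools.

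## 2 Preliminaries

**Sparse covariance matrix.** Users $a=1,\dots,n$ hold independent copies $X_a$ of a mean-zero vector $X\in\mathbb R^d$. For a known $\sigma$, we assume $\mathbb Ee^{u^\top X}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. Each row of $\Sigma=\mathbb EXX^\top$ has at most $k$ nonzero entries, including the diagonal. The support is unknown. Note that $\|\Sigma\|\le\sigma^2$.

**Definition 1 (Local protocol).** Let $b\in\{1,2,\dots,\infty\}$ and $\varepsilon\in(0,\infty]$. A channel with density $w(y\mid x)$ is *admissible* if it has at most $2^b$ outputs and $w(y\mid x)\le e^\varepsilon w(y\mid x')$ for all $x,x',y$. An infinite parameter imposes no restriction. In a *protocol*, user $a$ sends one message $Y_a$, obtained from $X_a$ through an admissible channel. The channel may depend on public randomness and on $Y_1,\dots,Y_{a-1}$. The *transcript* consists of the messages and the public randomness.

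**Estimation objective.** Let $n^\star$ be the least $n$ for which some protocol and some function of its transcript satisfy (1) for every distribution above. By scaling, $n^\star$ does not depend on $\sigma$. The usual median trick gives confidence $1-\beta$ at a cost of a factor $O(\log(1/\beta))$.

**Additional notations.** Throughout, $d\ge2$, $1\le k\le d$, $0<\alpha\le1/4$, $s=\min\{b,\varepsilon\}\le d$, and $\Lambda=\log(d/\alpha)$. The letters $C,c$ denote positive universal constants that may change between occurrences. We write $\operatorname{sym}(A)=(A+A^\top)/2$, and $\operatorname{Clip}_R$ projects each coordinate onto $[-R,R]$. A *sign* is a $\{-1,1\}$-valued random variable. A matrix supported on the support of $\Sigma$, with entries bounded by $t$, has norm at most $kt$.

## 3 The multiscale block protocol

Take $\sigma=1$ and $m=\max\{1,\lfloor s/2\rfloor\}$. Append zero coordinates so that $g=d/m$ is an integer. This at most doubles $d$. Stage II is used only when
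$$k>\max\{\sqrt d,200\}\quad\text{and}\quad s>2d/k.\tag{3}$$
Set $t_0=\alpha/(100\sqrt d)$ if (3) holds, and $t_0=\alpha/(100k)$ otherwise. For large constants $C_R$ and $C_N$, chosen in this order, define
$$L=\lceil\log_2(1/t_0)\rceil,\quad t_\ell=2^\ell t_0,\quad R=C_R\sqrt\Lambda,\quad B=\frac{9R^2}{\min\{1,s\}},\quad N_\ell=\left\lceil\frac{C_NB^2\Lambda}{t_\ell^2}\right\rceil.$$
The other quantities in Algorithm 1 are defined below.

> **Algorithm 1: Local sparse covariance estimation**
>
> 1. For $\ell=0,\dots,L-1$, run $KM_\ell$ independent level-$\ell$ tests, each on new users. Let $\widehat\Delta_\ell$ be their robust mean (5).
> 2. Set $\widehat\Sigma_1=\sum_\ell\widehat\Delta_\ell$. If (3) fails, return $\widehat\Sigma_1$.
> 3. Let $Q_0$ be an orthonormal basis for the range of a standard Gaussian matrix $G\in\mathbb R^{d\times k}$.
> 4. For $\tau=0,\dots,T$, estimate $\Sigma Q_\tau$ from $N'$ new users, and subtract $\widehat\Sigma_1Q_\tau$ to obtain $P_\tau$. Choose $Q_{\tau+1}$ with $k$ orthonormal columns whose span contains the range of $P_\tau$.
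> 5. Return $\widehat\Sigma_1+\operatorname{sym}(P_TQ_T^\top)$.

**Pre-process: clipped signs.** A user assigned sets $I,J\subseteq[d]$ of size $m$ computes $x=\operatorname{Clip}_R(X)$.

- If $s\ge2$, the user sends conditionally independent signs $(\xi_i)_{i\in I}$ and $(\xi'_j)_{j\in J}$, with means $x_i/(3R)$ and $x_j/(3R)$. The server forms $Z_{ij}=B\xi_i\xi'_j$.
- If $s<2$, then $I=\{i\}$ and $J=\{j\}$. The user sends one sign $\xi$ with mean $x_ix_j/B$, and $Z_{ij}=B\xi$.

In both cases, $Z_{ij}\in\{-B,B\}$ has mean $\widetilde\Sigma_{ij}$, where $\widetilde\Sigma=\mathbb Exx^\top$. Its law is thus the same for every block containing $(i,j)$.

**Stage I: Block threshold tests.** Let $\psi_\ell(z)=z\mathbf 1\{|z|>t_\ell\}$ for $\ell<L$, and let $\psi_L=0$. A level-$\ell$ test draws two independent maps $\pi,\pi':[d]\to[g]$, uniformly among those with all fibers of size $m$. Each of the $g$ blocks $\pi^{-1}(a)\times\pi'^{-1}(a)$ is assigned $N_\ell$ new users.

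For a position in a block, let $S^\ell_{ij}$ be the average of its $N_\ell$ values $Z_{ij}$, and let $S^{\ell+1}_{ij}$ be the average of the first $N_{\ell+1}$. The test outputs $\operatorname{sym}(W)$, where
$$W_{ij}=g\,\mathbf 1\{\pi(i)=\pi'(j)\}\big[\psi_\ell(S^\ell_{ij})-\psi_{\ell+1}(S^{\ell+1}_{ij})\big].\tag{4}$$
These differences telescope in expectation. They replace Zhang's noise correction, which needs a known noise distribution.

To combine the tests, set
$$\eta=\frac{\alpha}{100L},\quad K=\left\lceil\log_2\frac{6k}{\eta}\right\rceil,\quad u=\log(100dKL),\quad v_\ell=72gkt_\ell^2,\quad M_\ell=\left\lceil8u\Big(1+\frac{v_\ell}{\eta^2}\Big)\right\rceil.$$
Split the level-$\ell$ outputs into $K$ batches of size $M_\ell$. Let $\phi(z)=\operatorname{sign}(z)\log(1+|z|+z^2/2)$ act on the eigenvalues of a symmetric matrix. Starting from $A_0=0$, compute for $r=0,\dots,K-1$
$$A_{r+1}=A_r+\frac1{M_\ell\theta_r}\sum_{Y\in\text{batch }r}\phi\big(\theta_r(Y-A_r)\big),\qquad\theta_r=\sqrt{\frac{2u}{M_\ell(v_\ell+\rho_r^2)}},\tag{5}$$
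where $\rho_r=6k2^{-r}$. Set $\widehat\Delta_\ell=A_K$. This iteration involves only the server.

**Stage II: Low-rank correction.** Condition (3) implies $s>2$. Set
$$\lambda=\frac\alpha{20},\quad T=\lceil\log_2(13\sqrt d)\rceil,\quad\eta'=\frac\lambda{80T},\quad m'=\min\{m,k\},\quad\omega=\frac{R^4dk}{mm'},\quad N'=\left\lceil\frac{C_Nd\omega\Lambda}{\eta'^2}\right\rceil.$$
Given $Q=Q_\tau$, a user sets $\bar X=X\mathbf 1\{\|X\|_\infty\le R,\ \|Q^\top X\|_\infty\le R\}$. The user receives independent uniform sets $I\subseteq[d]$ and $J\subseteq[k]$, of sizes $m$ and $m'$. They send conditionally independent signs $\xi_i,\xi'_j$ with means $\bar X_i/(3R)$ and $(Q^\top\bar X)_j/(3R)$. The server estimates $\Sigma Q$ by averaging $\hat x\hat y^\top$, where
$$\hat x=\frac{3Rd}m\sum_{i\in I}\xi_ie_i,\qquad\hat y=\frac{3Rk}{m'}\sum_{j\in J}\xi'_je_j.$$

## 4 Analysis of Approximation Error, Privacy and Optimality

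**Theorem 1 (Privacy and accuracy).** *Algorithm 1 uses only admissible channels and at most $C\Lambda^8n_0$ users. Its error is at most $\alpha\sigma^2$ with probability at least $0.9$. It uses one round if $k\le\sqrt d$ or $s\le2d/k$, and $O(\log d)$ rounds otherwise.*

**Theorem 2 (Lower bound).** *Let $d\ge4$. The following bounds hold even if (1) is required only for Gaussian data.*

*(a) If $k\ge C\log^2d$ and $\alpha\le c$, then $n^\star\ge cn_0/\Lambda^4$. If also $\varepsilon\le1$, then $n^\star\ge ckd^2/(\alpha^2\varepsilon^2)$.*

*(b) If $k\ge2$ and $\alpha\le c/\log d$, then $n^\star\ge cn_0/\Lambda^6$.*

We derive both theorems here from lemmas proved in Appendices B and C.

### 4.1 Bound of approximation error

An *ideal test* is defined by (4), except that each average $S^\ell_{ij}$ is first projected onto $[\Sigma_{ij}-t_\ell,\Sigma_{ij}+t_\ell]$, and likewise at level $\ell+1$. Write $\check S^\ell_{ij}$ for the projected average. Define the symmetric matrix $\overline\Sigma_\ell$ by $(\overline\Sigma_\ell)_{ij}=\mathbb E\psi_\ell(\check S^\ell_{ij})$. Let $\Sigma^{\rm id}$ be the output of Stage I with ideal tests. Then
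$$\widehat\Sigma_1-\Sigma=\underbrace{\widehat\Sigma_1-\Sigma^{\rm id}}_{\text{test failures}}+\underbrace{\Sigma^{\rm id}-\overline\Sigma_0}_{\text{fluctuation}}+\underbrace{\overline\Sigma_0-\Sigma}_{\text{bias}}.$$

**Test failures.** By Lemma 1, the first term is zero with probability at least $0.98$.

**Fluctuation.** By Lemmas 2 and 3, an ideal level-$\ell$ output has mean $\overline\Sigma_\ell-\overline\Sigma_{\ell+1}$ and centered matrix variance at most $v_\ell$. By Lemma 4, all $L$ means are estimated within $\eta$ with probability at least $0.98$. Since $\overline\Sigma_L=0$, the second term then has norm at most $L\eta=\alpha/100$.

**Bias.** By Lemma 2, the third term is supported on the support of $\Sigma$, with entries at most $2t_0$. If (3) fails, its norm is at most $2kt_0=\alpha/50$, which proves the accuracy claim.

If (3) holds, its Frobenius norm is at most $2t_0\sqrt{dk}=\sqrt k\alpha/50$. It therefore has at most $k/4$ singular values of size $\alpha/25$ or more. By Weyl's inequality, the residual $A=\Sigma-\widehat\Sigma_1$ satisfies
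$$\|A\|\le\sqrt k\lambda,\qquad A\text{ has at most }k/4\text{ eigenvalues of magnitude at least }\lambda.\tag{6}$$
Lemmas 5 and 6 give final error at most $8\lambda<\alpha$, with further failure probability at most $0.02$.

**Counting users.** Each of $K,u,L,T,R^2$ is $O(\Lambda)$, and $t_\ell\le1$ for $\ell<L$. Stage I thus uses
$$\sum_{\ell<L}KM_\ell\,gN_\ell\le\frac{C\Lambda^8}{\min\{1,s\}^2}\left(\frac g{t_0^2}+\frac{g^2k}{\alpha^2}\right)$$
users. Since $g/\min\{1,s\}\le4d/s$, the second term contributes $O(\Lambda^8kd^2/(\alpha^2s^2))$. If $s\le2d/k$, then $k\le Cg$ and the first term is at most a constant times the second. Otherwise $s>2$ and $t_0^{-2}\le C\min\{k^2,d\}/\alpha^2$, which gives the second term of (2).

Stage II uses
$$(T+1)N'\le\frac{C\Lambda^6d^2k}{\alpha^2mm'}\le\frac{C\Lambda^6}{\alpha^2}\left(\frac{kd^2}{s^2}+\frac{d^2}s\right)$$
users. This is $O(\Lambda^6n_0)$ under (3).

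### 4.2 The privacy and communication guarantees

Consider a sign whose mean lies in $[-z,z]$ for every input, with $z\le1/3$. Its likelihood ratios are at most $(1+z)/(1-z)\le1+3z\le e^{3z}$.

If $s\ge2$, a user sends at most $2m\le s$ conditionally independent signs with $z=1/3$. If $s<2$, a user sends one sign with $z=\min\{1,s\}/9$. Every user speaks once, so both constraints hold for arbitrary inputs. Stage I chooses all its channels in advance, and Stage II takes $T+1$ rounds. This proves Theorem 1. ∎

### 4.3 The lower bound

Take $\sigma^2=3$ and $p=\lfloor d/2\rfloor$. If $d$ is odd, set the last coordinate to zero. For $\Theta\in\mathbb R^{p\times p}$, let
$$\mathcal D(\Theta)=\begin{pmatrix}0&\Theta\\\Theta^\top&0\end{pmatrix}.$$
Fix a protocol satisfying (1), and let $\widehat\Theta$ be the upper-right block of its output. Write $\mathbb P_\Sigma$ for the transcript law under $\mathcal N(0,\Sigma)$.

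If $\varepsilon\le1$, the first term of (2) dominates. If $\varepsilon>1$, then $s\ge1$ and $n_0\le(d/\alpha)^3$. In that case we may assume $n\le(d/\alpha)^3$, so that $\log(np)\le4\Lambda$.

We first prove (a). Its assumptions make $d$ large and $\alpha\Lambda/\log d$ small.

**Removing the background.** Let $\Sigma_0\succeq I$. If each user adds independent $\mathcal N(0,\Sigma_0-I)$ noise before running the protocol, the channels remain admissible. Data with covariance $I+\Delta$ then produce the transcript law $\mathbb P_{\Sigma_0+\Delta}$. Hence Lemmas 7 and 8, stated around $I$, hold around every $\Sigma_0\succeq I$.

**The first term.** Let $q=k/(100p)\le0.03$ and $t=200\alpha/\sqrt k$. Draw the entries of $\Theta$ independently, equal to $t$ and $-t$ with probability $q/2$ each, and zero otherwise. Let $\mathcal S$ be its support and put $\Sigma(\Theta)=2I+\mathcal D(\Theta)$.

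Let $\mathcal G$ be the event that every row and column of $\Theta$ has at most $k/2$ nonzero entries, $\|\Theta\|\le1/2$, and $0.9qp^2\le|\mathcal S|\le1.1qp^2$. For a matrix with i.i.d. centered entries, the expected norm is at most $C$ times the expected largest row or column length (Seginer, 2000). Here this gives $\mathbb E\|\Theta\|\le Ct\sqrt k$. Chernoff's and Markov's inequalities yield $\Pr(\mathcal G)\ge0.9$. On $\mathcal G$, the distribution belongs to the model.

Let $\widehat{\mathcal S}=\{(i,j):|\widehat\Theta_{ij}|>t/2\}$, replaced by the empty set if its size exceeds $2qp^2$. When the estimator succeeds, $\|\widehat\Theta-\Theta\|_F^2\le9p\alpha^2$. Thresholding then misclassifies at most $36p\alpha^2/t^2\le0.1qp^2$ positions. Hence
$$\mathbb E\big[\mathbf 1_{\mathcal G}|\widehat{\mathcal S}\cap\mathcal S|\big]\ge0.9\cdot\tfrac23\cdot0.8\,qp^2=0.48\,qp^2.$$

Suppose the hypotheses of Lemma 7 hold. Deleting one entry from a matrix in $\mathcal G$ leaves norm at most $1$, and $\|\Theta\|\le1$ implies $\Sigma(\Theta)\succeq I$. The same expectation is therefore at most
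$$\frac q{1-q}\,\mathbb E\Big[\mathbf 1\{\|\Theta\|\le1\}\sum_{i,j}\frac12\sum_\pm\mathbb P_{\Sigma(\Theta\pm te_ie_j^\top)}\big((i,j)\in\widehat{\mathcal S}\big)\Big]\le\frac{q(2qp^2+0.1p^2)}{1-q}\le0.17\,qp^2.$$
This is a contradiction. The conditions on $t$ in Lemma 7 hold because $t\Lambda\le C\alpha\Lambda/\log d$, so its sample-size condition must fail. Thus
$$n\ge\frac{ckd^2}{\alpha^2\varepsilon^2}\quad(\varepsilon\le1),\qquad n\ge\frac{ckd^2}{\alpha^2s^2\Lambda^2}\quad(\varepsilon>1).$$

**The second term.** Assume $\varepsilon>1$. Now set $\kappa=\min\{k,\sqrt p\}\ge\log^2d$, $q=\kappa/(100p)$ and $t=12000\alpha/\kappa$. Let $\Theta_{ij}=t\gamma_iz_{ij}$, with independent $\gamma_i\sim\operatorname{Bern}(1/2)$ and $z_{ij}\sim\operatorname{Bern}(q)$. Writing $\Theta_i$ for row $i$, put
$$\Sigma(\Theta)=2I+\mathcal D(\Theta)+\sum_{i\le p}\|\Theta_i\|^2e_ie_i^\top.$$
Let $\mathcal G$ be the event that every row and column of $z$ has at most $\kappa/2$ ones, and every row has at least $\kappa/200$. Chernoff's inequality gives $\Pr(\mathcal G)\ge0.99$. On $\mathcal G$, we have $\|\Theta\|\le t\kappa/2\le1/2$, so the distribution belongs to the model.

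Let $\hat\gamma_i=\mathbf 1\{(\widehat\Theta\mathbf 1)_i>t\kappa/400\}$. On $\mathcal G$, each wrong guess contributes at least $(30\alpha)^2$ to $\|(\widehat\Theta-\Theta)\mathbf 1\|^2$. This quantity is at most $9\alpha^2p$ when the estimator succeeds, so at most $p/100$ guesses are then wrong. Hence
$$\sum_i\Pr(\mathcal G,\ \hat\gamma_i=\gamma_i)\ge0.99\cdot\tfrac23\cdot0.99\,p>0.65p.$$
Zeroing a row does not increase $\|\Theta\|$. With $\theta$ and $\Delta_{i,\theta}$ as in Lemma 8, the same sum is at most
$$\mathbb E\sum_i\mathbf 1\{\gamma_i=0,\|\Theta\|\le1\}\Big[\mathbb P_{\Sigma(\Theta)}(\hat\gamma_i=0)+\mathbb E_\theta\mathbb P_{\Sigma(\Theta)+\Delta_{i,\theta}}(\hat\gamma_i=1)\Big].$$
If Lemma 8 applied, this would be at most $p/2+0.1p$. Its conditions on $\kappa$ and $t$ hold, so its sample-size condition fails. Therefore $n\ge cd\min\{k^2,d\}/(\alpha^2s\Lambda^4)$, which proves (a).

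**Small sparsity.** For (b), it remains to treat $2\le k<C\log^2d$. Use the covariances $I+7\alpha\mathcal D(e_ie_j^\top)$. A successful estimator identifies $(i,j)$, so the average total variation distance of these transcript laws from $\mathbb P_I$ is at least $2/3-1/p^2>0.1$. Lemma 7 gives $n\ge cd^2/(\alpha^2s^2\Lambda^2)$. Since $n_0\le2k^2d^2/(\alpha^2s^2)$, part (b) follows. ∎

## 5 Discussion

Under local privacy with $\varepsilon\le1$, sparse covariance estimation has sample complexity linear in the row sparsity. The gain over thresholding comes from measuring different positions at different, randomly chosen precisions. The classical quadratic dependence returns only for longer messages, through the second term of (2).

Three questions remain. First, we do not know whether interaction is necessary under (3). Second, the logarithmic factors are not optimized, and our lower bound does not cover bounded $k$ at constant accuracy. Third, our protocols give each user one sample and one message. Several samples per user, or repeated messages, would require a different analysis.

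### AI use statement

This paper, including its proofs, was written by an AI system. It has not been independently refereed or formally verified.

## A Additional Related Works

**Compressed covariance estimation.** Azizyan et al. (2018) obtain the rate $d^3/(\alpha^2m^2)$ from $m$ random projections per sample, without sparsity. This has the same form as (2) at $k=d$. Dirksen et al. (2022) use two independently dithered signs per coordinate, as we do within a block. Chen et al. (2022) add thresholding, which covers the upper bound for $b\asymp d$ and $k\le\sqrt d$. Tan and Han (2026) study Frobenius error when coordinates, rather than samples, are split between parties.

**Algorithmic tools.** The quadratic allocation of tests, support preservation, and coupling with an ideal estimator come from Zhang (2026). Randomly chosen precisions appear earlier in precision sampling (Andoni et al., 2011). Telescoping over precisions is the multilevel Monte Carlo method (Giles, 2008). Spectral truncation with recentering is due to Minsker (2018). Lemma 6 is a variant of the noisy power method analyses of Hardt and Price (2014) and Balcan et al. (2016).

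**Lower-bound tools.** Assouad arguments with sparse product priors appear in Arias-Castro et al. (2013) and Acharya et al. (2023). Barnes et al. (2020) bound Fisher information quadratically in the message length for sub-exponential scores. Our second prior follows the row-switching construction of Cai and Zhou (2012). Dividing the information among coordinates follows the direct-sum approach used by Braverman et al. (2016).

## B Supporting lemmas for the approximation error

**Lemma 1 (Coupling).** *We have $\|\widetilde\Sigma\|\le2$. With probability at least $0.98$, every test equals its ideal version.*

*Proof.* By Cauchy–Schwarz and the sub-Gaussian moment and tail bounds,
$$|\widetilde\Sigma_{ij}-\Sigma_{ij}|\le\mathbb E\big[|X_iX_j|\mathbf 1\{\max(|X_i|,|X_j|)>R\}\big]\le Ce^{-R^2/4}\le\frac{t_0}{2d}$$
for large $C_R$. This proves the first claim. Hoeffding's inequality gives
$$\Pr\big(|S^\ell_{ij}-\widetilde\Sigma_{ij}|>t_\ell/2\big)\le2e^{-C_N\Lambda/8}.$$
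The number of averages is at most $2d^2K\sum_\ell M_\ell\le(d/\alpha)^C$, with $C$ independent of $C_N$. For large $C_N$, a union bound shows that no projection changes any average, with probability at least $0.98$. ∎

**Lemma 2 (Ideal tests).** *For $0\le\ell\le L$, the variable $\psi_\ell(\check S^\ell_{ij})$ is within $2t_\ell$ of $\Sigma_{ij}$, and it vanishes if $\Sigma_{ij}=0$. For $\ell<L$, an ideal level-$\ell$ output has mean $\overline\Sigma_\ell-\overline\Sigma_{\ell+1}$, of norm at most $6k$.*

*Proof.* Let $\ell<L$. The projected average is within $t_\ell$ of $\Sigma_{ij}$, and thresholding moves it by at most $t_\ell$. If $\Sigma_{ij}=0$, it does not exceed the threshold. For $\ell=L$, use $|\Sigma_{ij}|\le1\le t_L$.

A position lies in a block with probability $1/g$, and the law of its averages does not depend on the block. This gives the mean. Its entries are at most $6t_\ell\le6$ and vanish off the support of $\Sigma$. ∎

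**Lemma 3 (Matrix variance).** *An ideal level-$\ell$ output $Y$ satisfies $\|\mathbb E(Y-\mathbb EY)^2\|\le v_\ell$.*

*Proof.* Fix a unit vector $v$ and a column $j$. The set $I=\{i:\pi(i)=\pi'(j)\}$ is a uniform $m$-subset of $[d]$. Write $W_{ij}=g\mathbf 1\{i\in I\}F_i$, where $F_i$ is the ideal bracket in (4). Its law does not depend on $\pi,\pi'$. By Lemma 2, $|F_i|\le6t_\ell\mathbf 1\{\Sigma_{ij}\ne0\}$.

Condition on $\pi,\pi'$, and let $\Omega$ be the correlation matrix of one user's values $(Z_{ij})_{i\in I}$. We claim that $\|\Omega\|\le2$. This is trivial if $m=1$. Otherwise $Z_{ij}/B=\xi_i\xi'_j$. The second-moment matrix of these signs has unit diagonal and off-diagonal entries $\widetilde\Sigma_{ii'}/(9R^2)$, so its norm is at most $11/9$. Each sign has variance at least $80/81$, which proves the claim.

Let $\chi_{i,a}$ be the value $Z_{ij}$ of the $a$-th user in the block, standardized to mean zero and variance one. It takes only two values, so there is an expansion
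$$F_i=\sum_{\mathcal A\subseteq[N_\ell]}f_i(\mathcal A)\prod_{a\in\mathcal A}\chi_{i,a}.$$
Independence across users gives
$$\operatorname{Var}\Big(\sum_{i\in I}v_iF_i\,\Big|\,\pi,\pi'\Big)=\sum_{\mathcal A\ne\emptyset}\sum_{i,i'\in I}v_if_i(\mathcal A)\,\Omega_{ii'}^{|\mathcal A|}\,v_{i'}f_{i'}(\mathcal A)\le2\sum_{i\in I}v_i^2\operatorname{Var}(F_i).$$
The last step uses Schur's inequality: entrywise multiplication by a correlation matrix does not increase the operator norm.

The covariance matrix of the indicator vector of $I$ has norm $\frac1g(1-\frac1g)\frac d{d-1}\le\frac1g$. By the law of total variance,
$$\operatorname{Var}\Big(\sum_iv_iW_{ij}\Big)\le2g\sum_iv_i^2\operatorname{Var}(F_i)+g\sum_iv_i^2(\mathbb EF_i)^2\le72gt_\ell^2\sum_iv_i^2\mathbf 1\{\Sigma_{ij}\ne0\}.$$
Summing over $j$ gives $\mathbb E\|(W-\mathbb EW)^\top v\|^2\le v_\ell$. The matrices $W$ and $W^\top$ have the same law, so convexity yields $\mathbb E\|(Y-\mathbb EY)v\|^2\le v_\ell$. ∎

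**Lemma 4 (Robust mean).** *With probability at least $0.98$, iteration (5) on ideal tests has error at most $\eta$ at every level.*

*Proof.* We use Minsker (2018, Theorem 3.1 and Remark 2). Let $Y_1,\dots,Y_M$ be i.i.d. symmetric $d\times d$ matrices with $\|\mathbb EY_1^2\|\le V$, and let $\theta=\sqrt{2u/(MV)}$. Then
$$\Pr\Big(\Big\|\frac1{M\theta}\sum_h\phi(\theta Y_h)-\mathbb EY_1\Big\|\ge\sqrt{2uV/M}\Big)\le2de^{-u}.$$

Fix a level. By Lemma 2, $\|A_0-\mathbb EY\|\le\rho_0$. Suppose $\|A_r-\mathbb EY\|\le\rho_r$ for some $r<K$. Conditional on the earlier batches, $Y-A_r$ has second moment of norm at most $v_\ell+\rho_r^2$. Since $\rho_r\ge\eta$,
$$\frac{2u(v_\ell+\rho_r^2)}{M_\ell}\le\frac{v_\ell+\rho_r^2}{4(1+v_\ell/\eta^2)}\le\frac{\rho_r^2}4.$$
Thus $\|A_{r+1}-\mathbb EY\|\le\rho_{r+1}$, except with probability $2de^{-u}$. Finally, $\rho_K\le\eta$ and $2dKLe^{-u}=0.02$. ∎

For the next two lemmas, condition on a Stage I output satisfying (6). Diagonalize
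$$A=\Phi D\Phi^\top+\Phi_\perp D_\perp\Phi_\perp^\top,$$
where $D$ contains the eigenvalues of magnitude at least $\lambda$. Put $\Xi_\tau=P_\tau-AQ_\tau$.

**Lemma 5 (Noise in Stage II).** *With probability at least $0.99$, for all $\tau\le T$,*
$$\|\Xi_\tau\|\le\eta',\qquad\|\Phi^\top\Xi_\tau\|\le\eta'\sqrt{k/d}.$$

*Proof.* Condition on $Q=Q_\tau$, and let $Z=\hat x\hat y^\top$. Given $X$, the vectors $\hat x,\hat y$ are independent with means $\bar X,Q^\top\bar X$. By Cauchy–Schwarz, for large $C_R$,
$$\|\mathbb EZ-\Sigma Q\|\le C\sqrt d\,e^{-R^2/4}\le\tfrac12\eta'\sqrt{k/d}.$$

The matrix $\mathbb E[\hat x\hat x^\top\mid X]$ has diagonal entries $9R^2d/m$. Its off-diagonal entries are those of $\bar X\bar X^\top$ times $\frac{d(m-1)}{m(d-1)}\in[0,1]$. It is therefore dominated by $\bar X\bar X^\top+(9R^2d/m)I$. The analogous bound holds for $\hat y$. Hence $\mathbb E(v^\top Zv')^2\le C\omega$ for all unit vectors $v,v'$.

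Summing over orthonormal bases shows that $\mathbb EZZ^\top$ and $\mathbb EZ^\top Z$ have norm at most $Cd\omega$. For $\Phi^\top Z$, both bounds improve to $Ck\omega$. Also $\|Z\|=9\sqrt{dk\omega}$.

Matrix Bernstein (Tropp, 2012, Theorem 1.6) states that an average of $N'$ i.i.d. centered matrices, with dimensions at most $d$, norm at most $J$ and both second moments at most $V$, has norm at most $C(\sqrt{Vx/N'}+Jx/N')$ with probability at least $1-2de^{-x}$. Take $x=\log(400d(T+1))=O(\Lambda)$. The two deviations are then at most $C\eta'/\sqrt{C_N}$ and $C\eta'\sqrt{k/d}/\sqrt{C_N}$. Choose $C_N$ large and take a union bound. ∎

**Lemma 6 (Subspace iteration).** *Except on an event of probability $0.01$ depending on $G$, the bounds of Lemma 5 imply $\|A-P_TQ_T^\top\|\le8\lambda$.*

*Proof.* If $D$ is empty, then $\|A\|\le\lambda$ and the claim is immediate. Otherwise, use the Gaussian singular value bounds (Davidson and Szarek, 2001). For a standard $a\times a'$ Gaussian matrix with $a\ge a'$, each of $\sigma_{\min}\ge\sqrt a-\sqrt{a'}-x$ and $\sigma_{\max}\le\sqrt a+\sqrt{a'}+x$ fails with probability at most $e^{-x^2/2}$. Thus $\sigma_{\min}(\Phi^\top G)\ge\sqrt k/4$ and $\|G\|\le3\sqrt d$, except with probability $e^{-k/32}+e^{-d/2}\le0.01$.

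We construct matrices $H_\tau$ such that the columns of $\Gamma_\tau=\Phi+\Phi_\perp H_\tau$ lie in the range of $Q_\tau$. Start with $H_0=\Phi_\perp^\top G(\Phi^\top G)^+$. Writing $h_\tau=1+\|H_\tau\|$, we have $h_0\le13\sqrt{d/k}$.

Suppose $h_\tau\le39\sqrt{d/k}$, and put $E_\tau=\Xi_\tau Q_\tau^\top\Gamma_\tau$. Then $\|E_\tau\|\le\eta'h_\tau$ and $\|\Phi^\top E_\tau\|\le39\eta'<\lambda$. The columns of $P_\tau Q_\tau^\top\Gamma_\tau=A\Gamma_\tau+E_\tau$ lie in the range of $Q_{\tau+1}$. We may therefore define $H_{\tau+1}$ by
$$H_{\tau+1}(D+\Phi^\top E_\tau)=D_\perp H_\tau+\Phi_\perp^\top E_\tau.\tag{7}$$
It follows that
$$h_{\tau+1}\le\frac{\lambda+\eta'}{\lambda-39\eta'}\,h_\tau\le\Big(1+\frac1T\Big)h_\tau.$$
By induction, $h_\tau\le39\sqrt{d/k}$ for all $\tau\le T$.

Let $J$ be the diagonal projection selecting the entries of $D$ of magnitude at least $4\lambda$. Put $x_\tau=\|H_\tau DJ\|$, so that $\|H_\tau J\|\le x_\tau/(4\lambda)$. Multiplying (7) by $J$ gives
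$$x_{\tau+1}\le\lambda\|H_\tau J\|+40\eta'(1+\|H_\tau J\|)\le\tfrac12x_\tau+\lambda.$$
By (6), $x_0\le13\sqrt d\lambda$, and so $x_T\le3\lambda$.

Let $\Pi=I-Q_TQ_T^\top$. Since $\Pi\Gamma_T=0$, we have $\|\Pi\Phi DJ\|\le x_T$. The remaining eigenvalues of $A$ have magnitude below $4\lambda$, so $\|\Pi A\|\le7\lambda$. Finally, $A-P_TQ_T^\top=A\Pi-\Xi_TQ_T^\top$ has norm at most $8\lambda$. ∎

## C Supporting lemmas for the lower bound

Write a sample as $(U,V)\in\mathbb R^p\times\mathbb R^p$, with $p\ge2$, and let $\Lambda_n=\log(np)$. In this appendix, $R^2=C_0\Lambda_n$ for a large constant $C_0$, chosen before $c$. Let $\nu_\mu$ be $\mathcal N(\mu,1)$ conditioned on $[-R,R]$. All bounds below are uniform in the public randomness, which we fix.

For an admissible channel and an input law $\nu$, define the posterior density $f_y(x)=w(y\mid x)/\int w(y\mid x')\,d\nu(x')$. Then
$$\mathbb E\|f_Y\|_\infty\le e^s,\qquad I(X;Y)\le\mathbb E\log\|f_Y\|_\infty\le s.\tag{8}$$
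Indeed, privacy gives $f_y\le e^\varepsilon$, and the bit constraint gives $\mathbb E\|f_Y\|_\infty\le\sum_y\sup_xw(y\mid x)\le2^b$.

**Lemma 7 (One planted entry).** *Let $|t|\le1/2$. Suppose that either*

- *$\varepsilon\le1$ and $nt^2\varepsilon^2\le cp^2$; or*
- *$s\ge1$, $|t|\Lambda_n\le c$ and $nt^2s^2\Lambda_n^2\le cp^2$.*

*Then every protocol satisfies*
$$\frac1{p^2}\sum_{i,j}\operatorname{TV}\big(\mathbb P_I,\mathbb P_{I+t\mathcal D(e_ie_j^\top)}\big)\le0.1.$$

*Proof.* The density of alternative $(i,j)$ relative to the null is $1+h(U_i,V_j)$, where
$$\log(1+h(u,v))=-\tfrac12\log(1-t^2)+\frac{2tuv-t^2(u^2+v^2)}{2(1-t^2)}.$$
The function $h$ has mean zero in each argument separately. The variables $h(U_i,V_j)$ are therefore orthogonal, and each has second moment $t^2/(1-t^2)$.

Fix a user and a history. The likelihood ratio of message $y$ is $1+\delta_{ij}(y)$, where $\delta_{ij}(y)$ is the null expectation of $f_y(U,V)h(U_i,V_j)$. Bounding KL by $\chi^2$, the divergence from the null message law to the alternative is at most
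$$\mathbb E\big[\delta_{ij}(Y)^2/(1+\delta_{ij}(Y))\big].\tag{9}$$

If $\varepsilon\le1$, then $1+\delta_{ij}\ge1/e$ and $|f_y-1|\le2\varepsilon$. Bessel's inequality gives $\sum_{i,j}\delta_{ij}(y)^2\le8t^2\varepsilon^2$. In the chain rule for KL, histories follow the null law for every $(i,j)$. The transcript divergences thus sum to at most $Cnt^2\varepsilon^2$. Pinsker's and Jensen's inequalities finish this case.

In the second case, we first truncate. On $[-R,R]^2$, we have $|h|\le C|t|R^2$. Center $h$ in each argument under $\nu_0$, obtaining $\tilde h$ with $M:=\|\tilde h\|_\infty\le C|t|R^2\le1/2$. For $|u|\le R$, the standard Gaussian integral of $h(u,\cdot)$ over $[-R,R]$ equals
$$\Pr(|\mathcal N(tu,1-t^2)|\le R)-\Pr(|\mathcal N(0,1)|\le R)=O(e^{-R^2/8}).$$
Hence $|\tilde h-h|\le Ce^{-R^2/8}$ on the square. Replace the null by $\nu_0^{\otimes2p}$, and the alternatives by $(1+\tilde h(U_i,V_j))\nu_0^{\otimes2p}$. Each transcript law changes by at most $Cnpe^{-R^2/8}\le0.01$ in total variation. Redefine $f_y$ and $\delta_{ij}$ for these laws.

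Let $F=\sum_{i,j}a_{ij}\tilde h(U_i,V_j)$ with $\sum a_{ij}^2=1$. Symmetrize first in $i$ and then in $j$, at a cost of a factor $4$ in $L^r$. A degree-two polynomial in independent uniform signs has $L^r$ norm at most $r-1$ times its $L^2$ norm (O'Donnell, 2014, Theorem 9.21). Thus $\|F\|_{L^r}\le4rM$ for $r\ge2$. Taking $r=2s$, Jensen's inequality gives
$$|\mathbb E[f_yF]|\le\big(\mathbb E[f_y|F|^{2s}]\big)^{1/(2s)}\le8sM\|f_y\|_\infty^{1/(2s)}.$$
Maximize over $a$ for each $y$, and apply (8):
$$\mathbb E\sum_{i,j}\delta_{ij}(Y)^2\le64s^2M^2\,\mathbb E\|f_Y\|_\infty^{1/s}\le64e\,s^2M^2.$$
Since $1+\delta_{ij}\ge1/2$, (9) and the chain rule bound the sum of the transcript divergences by $Cns^2t^2R^4$. Conclude as in the first case. ∎

**Lemma 8 (One planted row).** *Let $s\ge1$, $10\log p\le\kappa\le\sqrt p$ and $q=\kappa/(100p)$. Let $\theta=tz$, where $t>0$ and $z\in\{0,1\}^p$ has independent $\operatorname{Bern}(q)$ coordinates. Put $\Delta_{i,\theta}=\mathcal D(e_i\theta^\top)+\|\theta\|^2e_ie_i^\top$. If*
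$$t\kappa\le1,\qquad t\sqrt\kappa\,\Lambda_n\le c,\qquad nst^2\Lambda_n^4\le cp,$$
*then every protocol satisfies*
$$\frac1p\sum_i\operatorname{TV}\big(\mathbb P_I,\mathbb E_\theta\mathbb P_{I+\Delta_{i,\theta}}\big)\le0.1.$$

*Proof.* Alternative $i$ is obtained from the null by adding $\langle\theta,V_a\rangle$ to $U_{a,i}$ for every user $a$. We reveal $V_a$ along with $Y_a$, which can only increase the distances. Let $\mathcal F_a$ be generated by the first $a$ such pairs.

*Step 1: Truncation.* Replace every standard Gaussian coordinate by one with law $\nu_0$. Under alternative $i$, draw $U_{a,i}$ from $\nu_{\mu_a}$, where
$$\mu_a=\operatorname{Clip}_{\mu_*}(\langle\theta,V_a\rangle),\qquad\mu_*=t\sqrt\kappa R\le1/R.$$
The law $\nu_0$ is $1$-sub-Gaussian, and $\Pr(\sum_jz_j>\kappa)\le2^{-\kappa}$. The probability that some mean is clipped is thus at most
$$2^{-\kappa}+2ne^{-R^2/2}\le p^{-4}.\tag{10}$$
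The assumption on $\kappa$ forces $p\ge100$. Together with Gaussian tail bounds, this shows that the null and each mixture change by at most $0.01$ in total variation. We use the modified laws from now on.

Let $r_\mu=d\nu_\mu/d\nu_0$, so that $r_\mu(u)\propto e^{\mu u}$. For $|\mu|,|\mu'|\le1/R$ and $|u|\le R$, differentiation in $\mu$ gives
$$r_\mu(u)\ge e^{-2},\qquad|r_\mu(u)-r_{\mu'}(u)|\le CR|\mu-\mu'|,\qquad|r_\mu(u)-1-\mu u|\le CR^2\mu^2.\tag{11}$$

Consider a scalar channel $w$ with mutual information $\mathcal I$ under $\nu_0$. If $\nu,\nu'$ have densities $r,r'$ relative to $\nu_0$, and $r\ge e^{-2}$, then their output laws satisfy
$$\chi^2(\nu'w\,\|\,\nu w)\le2e^2\,\mathcal I\,\|r'-r\|_\infty^2.\tag{12}$$
To see this, take output densities relative to $\nu_0w$. The denominator is at least $e^{-2}$, and the difference is $\int(f_y-1)(r'-r)\,d\nu_0$. Pinsker's inequality gives $\mathbb E\|f_Y-1\|_{L^1(\nu_0)}^2\le2\mathcal I$, which proves (12).

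*Step 2: An information budget.* Given $\mathcal F_{a-1}$ and $V_a$, integrate out the coordinates of $U_a$ other than $i$. This defines a channel from $U_{a,i}$ to $Y_a$, common to the null and alternative $i$. Let $\mathcal I_{a,i}$ be its mutual information under $\nu_0$. By independence of the coordinates and (8), $\sum_i\mathcal I_{a,i}\le s$ for every history and every $V_a$.

Set $\mathcal B=100ns/p$. For a fixed $i$, stop just before the first message that would make $\sum_a\mathcal I_{a,i}$ exceed $\mathcal B$. Replace that message and all later ones by blanks. By Markov's inequality, the null probability of stopping, averaged over $i$, is at most $0.01$.

The original and stopped laws agree on transcripts that never stop. The distance for row $i$ is therefore at most the null stopping probability plus the distance between the stopped laws. Fix $i$, and work with the stopped protocol. Its information values, written $\mathcal I_a$, satisfy $\sum_a\mathcal I_a\le\mathcal B$ on every path.

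*Step 3: The posterior mean stays small.* Fix all coordinates of $z$ except $z_j$. Let $\mathbb Q_0,\mathbb Q_1$ be the transcript laws for its two values. Changing $z_j$ changes $\mu_a$ by at most $tR$. By (11) and (12), the conditional $\chi^2$ divergence $\chi_a^2$ at step $a$ is at most $Ct^2R^4\mathcal I_a$.

Under $\mathbb Q_0$, the squared likelihood ratio divided by the running product of the factors $1+\chi_a^2$ is a martingale. Hence
$$\mathbb E_{\mathbb Q_0}\Big(\frac{d\mathbb Q_1}{d\mathbb Q_0}\Big)^2\le\exp(Ct^2R^4\mathcal B)\le e.$$
All further expectations are under the stopped mixture. Bayes' rule and Jensen's inequality give
$$\mathbb E\Pr(z_j=1\mid\mathcal F_n)^2\le\mathbb E\Pr(z_j=1\mid\mathcal F_n,z_{-j})^2\le\frac{eq^2}{1-q}.$$
Let $\hat\theta_a=\mathbb E[\theta\mid\mathcal F_a]$. Since $pq^2\le10^{-4}$, Doob's inequality yields
$$\mathbb E\max_a\|\hat\theta_a\|^2\le4\,\mathbb E\|\hat\theta_n\|^2\le t^2.\tag{13}$$

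*Step 4: The mixture stays close to the null.* Put $\bar\mu_a=\mathbb E[\mu_a\mid\mathcal F_{a-1},V_a]$ and $\zeta=\max_a|\mu_a-\langle\theta,V_a\rangle|$. The vector $V_a$ is independent of $(\theta,\mathcal F_{a-1})$, so
$$|\bar\mu_a|\le|\langle\hat\theta_{a-1},V_a\rangle|+\mathbb E[\zeta\mid\mathcal F_{a-1},V_a].$$
The first term is at most $R\|\hat\theta_{a-1}\|$ for all $a$, except with probability $2ne^{-R^2/2}$. Both this term and $\zeta$ are always at most $tpR$. Using (10), (13), and Doob's inequality for the second term, we get $\mathbb E\max_a\bar\mu_a^2\le Ct^2R^2$.

By (11), the conditional density of $U_{a,i}$ relative to $\nu_0$, given $(\mathcal F_{a-1},V_a)$, is uniformly within $R|\bar\mu_a|+CR^2\mu_*^2$ of $1$. By (12) and the chain rule, the KL divergence from the stopped mixture to the stopped null is at most
$$C\,\mathbb E\sum_a\mathcal I_a\big(R^2\bar\mu_a^2+R^4\mu_*^4\big)\le C\mathcal B\big(t^2R^4+t^4\kappa^2R^8\big)\le C\mathcal Bt^2R^8.$$
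For small enough $c$, Pinsker's inequality bounds their distance by $0.07$. Adding $0.02$ for truncation and $0.01$ for stopping proves the lemma. ∎
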